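# Exact Rates for Maximin Boundary Estimation with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

The maximin estimator of Müller and Song locates a jump of a regression function observed at $n$ grid points in dimension $d\ge2$. Its known rate requires $s>4$ error moments and falls short of $n^{-1/d}$ by a factor of about $n^{4/(sd)}$. For a fixed jump and connected candidate boundaries of diameter bounded below, we reduce this loss to a power of $\log n$ for every $s>1$. This holds for the rectangular kernel, and for polynomial kernels if the boundary is smooth. We then prove lower bounds on the error of the worst maximizer, for Lipschitz graphs as candidates and errors with polynomial tails and more than two moments. In the plane, the best rate that can be guaranteed over all bandwidths and polynomial kernels is exactly $n^{-1/2}(\log n)^2(\log\log n)^{-3/2}$. It is attained by the rectangular kernel evaluated at the design points.

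*AMS subject classifications:* 62G08, 62G20, 60K35.

*Key words and phrases:* change curve, heavy tails, kernel estimator, lower bound, maximin estimator, percolation.

## 1. INTRODUCTION

A standard way to find an edge in a noisy image is to compare kernel averages on opposite sides of a point and to rotate the two windows until the difference is largest. Müller and Song (1994) proposed to choose, among candidate boundaries, one on which the smallest such difference is as large as possible. With bandwidth $b$ and $s>4$ error moments, their Theorem 4.1 places every maximizer within $O(b)$ of the true boundary, almost surely. Their condition (K6) requires roughly $nb^d\ge n^{4/s}$, which leads to the rate $n^{-(1-4/s)/d+\eta}$, for any $\eta>0$, in their Corollary 4.1. We ask how far this can be improved.

For Gaussian errors the benchmark in Hausdorff distance is $(\log n/n)^{1/d}$; see Korostelev and Tsybakov (1993) and Henneuse (2024). Rotated kernel differences were studied further by Qiu (1997) and Bengs, Eulert, and Holzmann (2019). The usual response to heavy tails is to replace the averages by robust statistics, as in Garlipp and Müller (2007); compare Mukherjee, Banerjee, and Ritov (2021) for change-points. Langovoy and Wittich (2011) and Arias-Castro and Grimmett (2013) used percolation to discard small clusters of false alarms, and we borrow that idea. We know of no earlier improvement of the moment-dependent rate of the maximin estimator, and of no lower bound for it under heavy tails.

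Condition (K6) serves to make the kernel averages converge uniformly. We show that the estimator works well without uniform convergence. If a window holds about $N$ observations, then somewhere in the image about $\ell=\log n/\log N$ large errors occur close together. They can imitate a boundary over $\ell$ windows. They can also hide the true boundary at a point, but then they must cancel the jump for all rotations at once. For the rectangular kernel their contribution is a step function of the angle, so a jump of order $1/\ell$ remains visible. In the plane, the balance between these effects and the ordinary noise determines the rate exactly. Our lower bounds concern this estimator; they are not minimax bounds.

Section 2 gives the assumptions and Section 3 defines the estimator. The results are stated in Section 4. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

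## 2. BOUNDARIES AND ERRORS

Divide $[0,1]^d$, $d\ge2$, into $n$ cubic pixels of side $a=n^{-1/d}$ with centers $x_i$. We observe $Y_i=g(x_i)+\varepsilon_i$, where $g$ is bounded and does not depend on $n$. Put

$$B=b/a,\qquad N=B^d=nb^d,\qquad \ell=\frac{\log n}{\log N}.$$

Throughout, $b\to0$ and $N\to\infty$. For each $n$, either $b\le n^{-1/(2d)}$ or $\ell\le2$, so $b\ell^k\to0$ for every $k$. Positive constants $c,C$ may change from line to line but do not depend on $n$ or $b$. Inequalities are meant for large $n$.

The upper bounds use the first of the following conditions, and the lower bounds the second.

(E1) For each $n$ the errors are independent and centered, and $\sup_{i,n}E|\varepsilon_i|^s<\infty$ for some $s>1$.

(E2) Condition (E1) holds with $s>2$, and the errors have a fixed common density bounded below by $c(1+|u|)^{-\beta}$ for some $\beta$.

Student's law with more than two degrees of freedom satisfies (E2). We write $p=\min(s,2)$.

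Fix $0<\delta<1$, the cube $S=[\delta,2+\delta]\times[-1,1]^{d-1}$, and a compact set $\Omega\subset(0,1)^d$. Let $\Gamma_0$ be the boundary and $\Xi$ the class of candidates. For constants $r_0,\Delta>0$ and large $n$, assume:

(B1) The members of $\Xi$ are compact connected subsets of $\Omega$ with diameters bounded away from zero, and $\Gamma_0\in\Xi$.

(B2) If $x\in\Omega$, $\operatorname{dist}(x,\Gamma_0)\ge r_0b$ and $\|u-x\|\le4\sqrt d\,b$, then $|g(u)-g(x)|\le Cb$.

(B3) For each $y\in\Gamma_0$ there is a rotation $A$ with $\inf_{y+bAS}g-\sup_{y-bAS}g\ge\Delta$.

For a fixed jump, (B2) and (B3) follow from conditions (A3)–(A5) of Müller and Song. Condition (B1) is an additional restriction. It excludes tiny surfaces, which one large error can make look like a boundary. For nonrectangular kernels we also need the following, which holds in their model when $\Gamma_0$ is a compact $C^2$ surface.

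(B4) For each $y\in\Gamma_0$ there are a unit vector $\nu$ and numbers $g^\pm$ with $g^+-g^-\ge\Delta$, such that $|g(u)-g^\pm|\le Cb$ whenever $\|u-y\|\le4\sqrt d\,b$ and $\pm\nu\cdot(u-y)>Cb^2$.

Our main example is a class of boundary fragments. Write $x=(t,z)\in\mathbb R^{d-1}\times\mathbb R$ and fix $0<L<\delta/\sqrt d$. Let $\Xi_L$ consist of the graphs of the $L$-Lipschitz functions $F:[\frac14,\frac34]^{d-1}\to[\frac14,\frac34]$. We identify $F$ with its graph. The Hausdorff distance $d_H(F,F')$ lies between $\frac12\|F-F'\|_\infty$ and $\|F-F'\|_\infty$.

## 3. THE MAXIMIN ESTIMATOR

A *kernel* is a function $K$ that vanishes outside $S$, is a polynomial of degree $q$ on $S$, is even in each of $v_2,\dots,v_d$, and has integral one. This includes all product kernels built from Lemma 3.1 of Müller and Song. The case $q=0$ is the *rectangular kernel*.

Let $\kappa(v)=K(v)-K(-v)$, and for $A\in SO(d)$ set

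$$w_i(x,A)=\kappa\big(A^{-1}(x_i-x)/b\big),\qquad D(x,A)=N^{-1}\sum_iw_i(x,A)Y_i .$$

We call these *point weights*. Müller and Song integrate the kernel over each pixel. These *pixel weights* give the statistic

$$\bar D(x,A)=a^{-d}\int_{P_x}D(x',A)\,dx',\qquad P_x=x+[-a/2,a/2]^d. \tag{3.1}$$

We treat both versions. Let $\hat\Delta(x)$ be the supremum over $A\in SO(d)$ of $|D(x,A)|$ or of $|\bar D(x,A)|$. The maximin estimator maximizes

$$V(\Gamma)=\inf_{x\in\Gamma}\hat\Delta(x),\qquad\Gamma\in\Xi .$$

There are usually many maximizers, and the guarantee of Müller and Song covers all of them. Accordingly, with $V^*=\sup_\Xi V$, we define the error as

$$e_n=\lim_{\eta\downarrow0}\ \sup\{d_H(\Gamma,\Gamma_0):\Gamma\in\Xi,\ V(\Gamma)>V^*-\eta\}.$$

For $\Xi_L$ with pixel weights, or with the rectangular kernel, this is the supremum of $d_H(\Gamma,\Gamma_0)$ over the maximizers.

One elementary estimate will be used often. If $\Theta$ is a set of pairs $(x,A)$ on which $(x/b,A)$ varies by at most $\rho\le C$, then

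$$\sum_i\operatorname{osc}_\Theta w_i\le CN(\rho+B^{-1}). \tag{3.2}$$

Indeed, $O(N)$ weights are nonzero, and each varies by $O(\rho)$ unless $x_i$ is within $C\rho b$ of a face of a window. The same count shows that Riemann sums of $\kappa$ over convex sets have error $O(B^{-1})$.

## 4. RATES OF CONVERGENCE

Put $\omega=\min\{\log N,\ N/\ell^2\}$.

**THEOREM 4.1.** *Assume* (E1) *and* (B1)–(B3)*, and also* (B4) *if $q\ge1$. There are constants $\alpha$ and $C_0$ such that the conclusion below holds in each of these cases:*

(i) *$N\ge(\log n)^\alpha$, either kind of weights is used, and $M_n=\ell$.*

(ii) *$q=0$, $s>2$, $B\ge C_0\ell$ for point weights or $B\ge C_0\ell^2$ for pixel weights, and $M_n=(\log n)/\omega$.*

*Almost surely, for all large $n$, we have $V(\Gamma_0)>0$, and every $\Gamma\in\Xi$ with $V(\Gamma)\ge V(\Gamma_0)/2$ lies in the $CbM_n$-neighborhood of $\Gamma_0$. If $\Xi=\Xi_L$, then moreover $e_n\le CbM_n^{1/(d-1)}$.*

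For the lower bounds we use one regression function $g_*$ for each kernel. Let $\lambda_0=\|\kappa\|_1+1$ and $H=\lambda_0+1$. Choose smooth functions $F_0$ and $f$ of $t_1$, with $0\le F_0'\le L$ and $1\le f\le H$, such that

$$F_0=\tfrac12,\ f=H\quad\text{for }t_1\le0.45,\qquad\qquad F_0'=L,\ f=1\quad\text{for }t_1\ge0.5 .$$

Set $g_*(t,z)=f(t_1)1\{z>F_0(t_1)\}$, and let $\Gamma_0\in\Xi_L$ be the graph of $F_0$. Conditions (B1)–(B4) hold with $\Omega=[\frac14,\frac34]^d$.

**THEOREM 4.2.** *Assume* (E2)*, $\Xi=\Xi_L$ and $g=g_*$. For any kernel and either kind of weights, the following hold with probability tending to one.*

(i) $e_n\ge cb\,\ell^{1/(d-1)}$.

(ii) *If $d=2$ and $B\ge c_1\ell$ for some $c_1>0$, then $e_n\ge cb(\log n)/\omega$, where $c$ depends on $c_1$.*

(iii) *Let $d=2$ and $0<\gamma<\frac12$. There is $c_\gamma>0$ such that, if $B\le c_\gamma\ell$, then $V^*>0$ and every $\Gamma\in\Xi_L$ with $d_H(\Gamma,\Gamma_0)\le n^{-\gamma}/2$ has $V(\Gamma)\le V^*/2$.*

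Parts (i) of the two theorems identify what should replace (K6).

**COROLLARY 4.1.** *In the setting of Theorem 4.2, for every $d\ge2$, the error has exact order $b\,\ell^{1/(d-1)}$ in probability when $N\ge(\log n)^\alpha$. The conclusion $e_n=O(b)$ a.s. holds if and only if, for some $\eta>0$, $nb^d\ge n^\eta$ for all large $n$.*

In the plane we can also optimize over the bandwidth.

**COROLLARY 4.2.** *Let $d=2$, $\Xi=\Xi_L$, and*

$$r_n=n^{-1/2}\,\frac{(\log n)^2}{(\log\log n)^{3/2}} .$$

*Under* (B1)–(B3) *and* (E1) *with $s>2$, the rectangular kernel with point weights and $B=\log n/\sqrt{\log\log n}$ gives $e_n=O(r_n)$ a.s. Under* (E2) *and with $g=g_*$, any kernel, either kind of weights and any bandwidth sequence give $P(e_n\ge cr_n)\to1$.*

*Proof.* For the stated bandwidth, $B/\ell\to\infty$ and $\omega\asymp\log\log n$, so Theorem 4.1(ii) applies.

For the lower bound, split the sequence according to the size of $B$. If $B\le c_{1/4}\ell$, use Theorem 4.2(iii). Otherwise Theorem 4.2(ii) gives

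$$e_n\ge ca\max\{B\ell,\ \ell^2(\log n)/B\}.$$

If $B>(\log n)^2$, the first term suffices. If not, then $\ell\ge\log n/(4\log\log n)$, and the geometric mean $(\ell^3\log n)^{1/2}$ of the two terms suffices. ∎

Thus the optimal planar rate does not depend on $s>2$, and no finite number of moments guarantees the Gaussian benchmark.

For pixel weights alone, the results place the optimal planar rate between $r_n$ and $n^{-1/2}(\log n/\log\log n)^3$. We do not close this gap, nor do we find the best power of $\log n$ for $d\ge3$. Parts (i) and (ii) of Theorem 4.2 leave room for a rule that selects a good maximizer, whereas part (iii) applies to every maximizer.

## 5. UNIFORM BOUNDS FOR DIRECTIONAL DIFFERENCES

We use two known inequalities. For independent centered variables and $1\le p\le2$, one has $E|\sum X_i|^p\le2\sum E|X_i|^p$ (von Bahr and Esseen, 1965). If events $E_j$ are functions of independent variables, and each variable enters at most $k$ of them, then (Finner, 1992)

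$$P\Big(\bigcap_jE_j\Big)\le\prod_jP(E_j)^{1/k}. \tag{5.1}$$

**LEMMA 5.1.** *Assume* (E1)*. Let $\mathcal W$ be a set of vectors $w(x,A)$, or of differences $w(x,A)-w(x^0,A^0)$ with $(x^0,A^0)$ fixed. Put $G_i=\sup_{\mathcal W}|w_i|$ and suppose $\sum G_i\le W$, where $W\ge1$. Then $Z=\sup_{\mathcal W}|\sum w_i\varepsilon_i|$ satisfies $EZ\le CW^{1/p}$. If $s>2$, then also*

$$P(Z>u\sqrt W)\le Ce^{-cu^2}+CW^{-c},\qquad u>0 .$$

*Proof.* The subgraphs of the weight functions are defined by boundedly many polynomial inequalities of bounded degree, so they form a VC class. Insert independent random signs into the sum. Given the errors, the supremum has sub-Gaussian norm at most $C\Sigma$, where $\Sigma^2=\sum G_i^2\varepsilon_i^2$. This follows from the uniform entropy bound and chaining (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.5).

Since $G_i\le C$, we have $E\Sigma\le(\sum G_i^pE|\varepsilon_i|^p)^{1/p}\le CW^{1/p}$. If $s>2$, the von Bahr–Esseen inequality with exponent $\min(s/2,2)$ gives $P(\Sigma^2>CW)\le CW^{-c}$. Symmetrization for means and for probabilities (ibid., Lemmas 2.3.6 and 2.3.7) completes the proof. ∎

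The next lemma shows that the errors cannot hide the boundary completely. Let $T=\lceil C_1\ell\rceil$, with $C_1$ to be chosen. Given $C_1$ and any $\eta>0$, we can choose $\alpha$ and $C_0$ so that in both cases of Theorem 4.1

$$T\le B\ \ (T\le\sqrt B\text{ for pixel weights}),\qquad T^{2qp}\le N^{(p-1)/4},\qquad b+B^{-1}\le\eta T^{-2q-1}. \tag{5.2}$$

**LEMMA 5.2.** *Under the assumptions of Theorem 4.1, let $C_1$ be large and let* (5.2) *hold with $\eta$ small. Then, almost surely for large $n$,*

$$V(\Gamma_0)\ge\lambda:=cT^{-2q-1}.$$

*Proof.* Fix $y\in\Gamma_0$. If $q=0$, let $A_0$ be the rotation in (B3). Otherwise let $A_0$ map the first coordinate vector to the vector $\nu$ of (B4). Let $A_\varphi$ be $A_0$ preceded by the rotation through $\varphi$ in the first two coordinates. Write $X(\varphi)$ for $D(y,A_\varphi)$ or $\bar D(y,A_\varphi)$, and $m=EX$. With $\tau$ the shift by $h=\pi/T$, define

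$$\mathcal L=\prod_{|k|\le q}(\tau-e^{\mathrm ikh}).$$

This real difference operator has bounded coefficients and annihilates trigonometric polynomials of degree at most $q$. The constants below do not depend on $C_1$.

*Step 1: the signal.* We claim that at least $c_0T$ integers $j\in[0,T-2q-1]$ satisfy

$$|\mathcal Lm(jh)|\ge c_0T^{-2q-1}. \tag{5.3}$$

If $q=0$, then $m(0)\ge\Delta/2$ and $m(\pi)=-m(0)$. By (3.2), each of the $T$ increments is $O(1/T)$, and the claim follows.

If $q\ge1$, then (B4) gives $m=(g^+-g^-)\Phi+O(b+B^{-1})$, where

$$\Phi(\varphi)=2\int K(v)1\{v_2<v_1\cot\varphi\}\,dv-1,\qquad0<\varphi<\pi/2 .$$

This function is continuous, with limits $1$ and $0$ at the endpoints. The values $\cot\varphi=1/\delta$ and $\cot\varphi=1/(2+\delta)$ divide its domain into three intervals, on each of which it is a Laurent polynomial in $\cot\varphi$. One of these is nonconstant. Its continuation has a pole, so it is not a trigonometric polynomial. Hence $\prod_{|k|\le q}(\partial-\mathrm ik)\Phi$ is bounded away from zero on some interval. There $|\mathcal L\Phi|\ge ch^{2q+1}$ for small $h$, and (5.2) gives the claim.

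*Step 2: the noise.* Follow the first two coordinates of $A_\varphi^{-1}(x_i-y)/b$ as $\varphi$ runs through $[jh,(j+2q+1)h]$. The weight of $Y_i$ is a trigonometric polynomial of degree at most $q$ unless this arc meets one of the six lines

$$v_1=\pm\delta,\qquad v_1=\pm(2+\delta),\qquad v_2=\pm1 .$$

For pixel weights, replace "meets" by "comes within $C/B$ of". Thus $\mathcal LX(jh)$ involves at most $CN/T$ errors, with coefficients $O(1/N)$.

A circle meets a line at most twice. Since the six lines stay away from the origin, a circle about the origin is within $C/B$ of one of them on at most two angular intervals, each of length $O(B^{-1/2})$. By (5.2), each error therefore enters only boundedly many of the variables $\mathcal LX(jh)$.

Take the constant in $\lambda$ small. If $\max_{0\le j\le T}|X(jh)|<2\lambda$, then $|\mathcal L(X-m)(jh)|\ge\lambda$ for every $j$ in (5.3). Each of these events has probability at most

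$$C(N/T)(\lambda N)^{-p}\le CT^{2qp}(N/T)^{1-p}\le CN^{-(p-1)/4},$$

because $N/T\ge\sqrt N$. By (5.1),

$$P\Big(\max_{0\le j\le T}|X(jh)|<2\lambda\Big)\le N^{-cT}\le n^{-cC_1}. \tag{5.4}$$

*Step 3: uniformity.* The positions of the design points relative to the faces of these windows are determined by the signs of $O(nT)$ affine functions of $(A_0,A_0^{\mathsf T}y)$. So the pairs $(y,A_0)$ can be divided into $n^C$ classes of diameter at most $n^{-6}$ on which all these signs are constant. Within a class, weights of either kind vary by $O(n^{-5})$. Also $\sum|Y_i|\le n^3$ with probability $1-O(n^{-2})$. Apply (5.4) to one member of each class, take $C_1$ large, and use the Borel–Cantelli lemma. ∎

*Proof of Theorem 4.1.* Tile space by closed cubic blocks of side $b$. Call a block *bad* if it contains some $x\in\Omega$ with $\operatorname{dist}(x,\Gamma_0)\ge r_0b$ and $\hat\Delta(x)\ge\lambda/2$. At such $x$ the expected statistic is $O(b+B^{-1})$, which is at most $\lambda/4$ by (5.2).

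By Lemma 5.1 with $W=CN$ and by (3.1), a block is bad with probability at most

$$C\lambda^{-1}N^{1/p-1}\le N^{-c}\quad\text{in case (i)},\qquad Ce^{-cN/\ell^2}+CN^{-c}\quad\text{in case (ii)},$$

provided $\alpha$ is large. Both bounds are at most $Ce^{-c\omega'}$, where $\omega'=(\log n)/M_n$. By enlarging $C_0$ we may assume that $\omega'$ exceeds any given constant.

There are at most $nC^M$ connected families of $M$ blocks that meet $\Omega$. Each contains $cM$ blocks whose states are independent. So the probability that some such family is entirely bad is at most $ne^{-c\omega'M}$. This is summable for $M=\lceil CM_n\rceil$. Note that $Mb\to0$.

Suppose there is no such family and that $V(\Gamma)\ge\lambda/2$. By (B1), each $x\in\Gamma$ lies in a connected family of $M$ blocks meeting $\Gamma$. All of them would be bad if $\operatorname{dist}(x,\Gamma_0)>(r_0+\sqrt d\,M)b$. Together with Lemma 5.2, this proves the first assertion.

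Finally let $\Gamma,\Gamma_0\in\Xi_L$ have vertical distance $Rb$ at some $t$, with $R\ge4r_0$. The part of $\Gamma$ over the ball of radius $Rb/4$ about $t$ is at distance at least $Rb/4$ from $\Gamma_0$. It meets a connected family of at least $cR^{d-1}$ bad blocks, so $cR^{d-1}<M$. ∎

## 6. THE EFFECT OF A FEW LARGE ERRORS

We now work under the assumptions of Theorem 4.2. Call $x$ *$\lambda$-low* if $|D(x',A)|\le\lambda$ for all $x'\in P_x$ and all $A$. Call it *$\lambda$-high* if, for some $A$, $D(x',A)\ge\lambda$ for all $x'\in P_x$. By (3.1), these properties imply $\hat\Delta(x)\le\lambda$ and $\hat\Delta(x)\ge\lambda$, respectively, for both kinds of weights. A half-turn changes the sign of $D$.

The first lemma uses Carathéodory's theorem as in the construction of cubature formulas (Tchakaloff, 1957).

**LEMMA 6.1.** *Let $\psi\in\mathbb R^n$ and let $\Theta_1,\dots,\Theta_M$ be sets of pairs $(x,A)$ with $\sum_i|\psi_i|\operatorname{osc}_{\Theta_j}w_i\le\eta N$ for each $j$. There is a vector $\psi'$, supported on at most $2M+1$ points of the support of $\psi$, such that $\|\psi'\|_1=\|\psi\|_1$ and*

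$$\Big|N^{-1}\sum_i(\psi_i-\psi_i')w_i\Big|\le2\eta\quad\text{on }\bigcup_j\Theta_j .$$

*Proof.* Choose $\theta_j\in\Theta_j$ and set

$$u_i=\Big(1,\ \big(\operatorname{sign}(\psi_i)w_i(\theta_j)\big)_j,\ \big(\operatorname{osc}_{\Theta_j}w_i\big)_j\Big)\in\mathbb R^{2M+1}.$$

Then $\sum|\psi_i|u_i=\sum\beta_iu_i$ for some $\beta_i\ge0$ supported on at most $2M+1$ points of the support of $\psi$. Take $\psi_i'=\operatorname{sign}(\psi_i)\beta_i$. The two weighted sums agree at $\theta_j$, and each oscillates by at most $\eta N$ on $\Theta_j$. ∎

**LEMMA 6.2.** *Let $E,E'$ be Borel sets of error vectors, and let $\mathcal J$ be a family of index sets of size at most $k$. Suppose that every vector in $E$ can be changed on some $J\in\mathcal J$, to values in $[-N^2,N^2]$, so that all vectors within sup-distance $N^{-2}$ of the result lie in $E'$. Then*

$$P(E')\ge N^{-Ck}P(E)/|\mathcal J| .$$

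*Proof.* By (E2), $E$ is covered by the events $\{P(E'\mid\varepsilon_i,\ i\notin J)\ge N^{-Ck}\}$, $J\in\mathcal J$. One of them has probability at least $P(E)/|\mathcal J|$. ∎

The tolerance $N^{-2}$ changes $D$ by $O(N^{-2})$, which is negligible in every application below.

We also need the weighted cutting lemma (Chazelle and Friedman, 1990; Matoušek, 1991), in its dual form. *For each integer $r\ge1$ there is $C_r$ with the following property. Given finitely many points in the plane with nonnegative weights, the closed half-planes can be divided into $C_r$ classes so that, in each class, the points lying in some but not all members carry at most a fraction $1/r$ of the weight.*

**LEMMA 6.3.** *Let $d=2$, let $r\ge1$ be a fixed integer, let $T$ be an integer in $[1,B]$, and let $x^0\in\Omega$. With probability at least $N^{-C_rT}$, all points within distance $a$ of $x^0$ are $C/(rT)$-low. Here $C$ does not depend on $r$.*

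*Proof.* Let $U$ index the design points within $4\sqrt2\,b$ of $x^0$. Divide the pairs $(x,A)$ with $\|x-x^0\|\le2a$ into $T$ parts by equal angular intervals. The two windows are defined by eight half-planes. Let $U_j\subset U$ consist of the points whose membership in one of them varies over part $j$. Then $|U_j|\le CN/T$.

Since $T^2\le N$, Chebyshev's inequality and a union bound show that, for large $C$, the event

$$E=\Big\{\sum_U|Y_i|\le CN,\quad\sum_{U_j}|Y_i|\le CN/T\text{ for all }j\Big\}$$

has probability at least $1/2$.

Fix data in $E$. For each part, apply the cutting lemma with weights $|Y_i|$, $i\in U_j$, to each of the eight half-planes. Take the common refinement, and subdivide it until $(x/b,A)$ varies by at most $1/(rT)$. This yields at most $C_rT$ sets $\Theta$, each satisfying $\sum|Y_i|\operatorname{osc}_\Theta w_i\le CN/(rT)$.

Apply Lemma 6.1 to $\psi=Y1_U$. Subtracting $\psi'$ from the errors changes at most $C_rT$ of them, to values of size $O(N)$, and makes $|D|\le C/(rT)$ for all the pairs considered. There are at most $(CN)^{C_rT}$ possible supports, so Lemma 6.2 gives the result. ∎

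**LEMMA 6.4.** *In Lemma 6.3, suppose that $B\le\log n$ and $N^{-C_rT}\ge n^{-\gamma/2}$, where $0<\gamma<\frac12$. With probability tending to one, every $F\in\Xi_L$ with $\|F-F_0\|_\infty\le n^{-\gamma}$ has $V(F)\le C/(rT)$.*

*Proof.* On $[\frac12,\frac34]$ the function $F_0-F$ is nondecreasing and increases by at most $2n^{-\gamma}$. Divide this interval into $\lceil4n^{-\gamma}/a\rceil$ equal parts. On one part the increase is at most $a/2$. There $F$ stays within $a$ of a segment of a line $F_0+ja$, with $j$ an integer.

At most $Cn$ segments arise, each of length at least $can^\gamma$. On each, choose $cn^\gamma/B$ points far enough apart that the events of Lemma 6.3 are independent. The probability that on some segment none of them occurs is at most $Cn\exp(-cn^{\gamma/2}/B)\to0$. ∎

**LEMMA 6.5.** *Let $d=2$ and $B\le\log n$. There is $\eta_0>0$ such that $P(V^*\ge\eta_0/B)\to1$.*

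*Proof.* The rotations of $\kappa$ span an infinite-dimensional subspace of $L^2$. Otherwise $\kappa$ would be a trigonometric polynomial on almost every circle about the origin. Since it vanishes for $|v_1|<\delta$, it would vanish almost everywhere. Choose $A_1,\dots,A_7$ giving linearly independent rotations of $\kappa$.

Attach to the site $(i,j)$ the rectangle

$$[ib/L,(i+1)b/L]\times[\tfrac13+(j-1)b,\ \tfrac13+(j+1)b].$$

We use the columns needed to cover $[\frac14,\frac34]$ and one more, and the heights $0\le j\le\log n+3$. In all windows concerned, $g_*=0$.

For a small fixed $\rho$, cover a rectangle by $C\rho^{-2}$ discs of radius $\rho b$ so that each $P_x$, with $x$ in the rectangle, lies in one disc. Call the site *good* if, for every disc, some $|BD(\cdot,A_k)|$ exceeds $2\rho^{1/3}$ at the center, and all seven functions $BD(\cdot,A_k)$ stay within $\rho^{1/3}$ of their central values. Every point of a good rectangle is $\rho^{1/3}/B$-high.

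At each center the seven values converge in law, uniformly in the center, to a nondegenerate normal vector. By this fact, (3.2), and Lemma 5.1 with $W=C\rho N$, a site fails to be good with probability at most

$$C\rho^{-2}\big(\rho^{7/3}+e^{-c\rho^{-1/3}}\big)+o(1).$$

This is below any prescribed $\eta$ when $\rho$ is small. The range of dependence between sites is bounded independently of $\rho$.

We now use the path construction of Dirr et al. (2010). A path starts at height zero and stays in the array. Each step goes either up to a site that is not good, or diagonally by $(\pm1,-1)$. A self-avoiding path of $k=\lceil\log n\rceil$ steps visits at least $k/2$ sites that are not good. Such a path exists with probability at most $n3^k\eta^{ck}$, which tends to zero for small $\eta$.

If none exists, let $j(i)$ be one plus the greatest reachable height in column $i$. Then $(i,j(i))$ is good and $|j(i+1)-j(i)|\le1$. The polygon through the points $(ib/L,\frac13+j(i)b)$ is $L$-Lipschitz and lies in good rectangles. ∎

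To move a candidate away from $\Gamma_0$ we use a *tent* of size $R$. This is the graph of

$$G(t)=\tfrac12+2Rb-L\|t-t^0\|\quad\text{over}\quad\|t-t^0\|\le3Rb/L,$$

where $t^0\in[0.3,0.4]^{d-1}$ and $Rb\to0$.

**LEMMA 6.6.** *Suppose that $V(F)\le\lambda$ for all $F\in\Xi_L$ with $\|F-F_0\|_\infty\le Rb$, and that all points of some tent of size $R$ are $\lambda$-high. Then $e_n\ge Rb/2$.*

*Proof.* Extend $G$ by the same formula. For such an $F$, the function $F'=\max(F,G)$ belongs to $\Xi_L$, and its graph lies in the union of the graph of $F$ and the tent. Hence $V(F')\ge V(F)$, while $\|F'-F_0\|_\infty\ge2Rb$. So the supremum of $V$ over candidates at sup-distance more than $Rb$ from $F_0$ equals $V^*$. ∎

*Proof of Theorem 4.2.* For (iii), take $T=\lfloor B\rfloor$ and fix $r$ so that $C/(rT)\le\eta_0/(2B)$. If $c_\gamma$ is small, then $N^{-C_rT}\ge n^{-\gamma/2}$. Lemmas 6.4 and 6.5 give the assertion.

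For (i) and (ii) we verify the hypotheses of Lemma 6.6. Call a block of side $b$ *quiet* if the noise part of $D(x',A)$ is at most $u_0/\sqrt N$ in absolute value for all $A$ and all $x'\in P_x$ with $x$ in the block, and if all errors within $5\sqrt d\,b$ of the block are at most $N$ in absolute value. By Lemma 5.1, a large constant $u_0$ makes the probability of failure as small as we wish. The dependence has bounded range, so the local lemma (Alon and Spencer, 2016, Lemma 5.1.1) gives

$$P(M\text{ specified blocks are all quiet})\ge2^{-M}. \tag{6.1}$$

Let $A_*$ be a rotation that places the positive window directly above $x$, with sides parallel to the axes. Since $L\sqrt{d-1}<\delta$, for $x$ on a tent and $x'\in P_x$ this window lies above the graph of $G$, and the opposite window lies below it. Let $U$ index the design points within $4\sqrt d\,b$ of the tent, and let $U^+\subset U$ index those above the graph of $G$. There are at least $c/((R+1)b)$ tents with disjoint sets $U$, and they provide independent trials.

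*Part (i), small tents.* Take $R=\delta/4$. Along the tent, $g_*=H$ in the upper window and $g_*=0$ in the lower one. If the blocks meeting the tent are quiet, the tent is therefore $\lambda_0$-high.

Consider also a vertical segment of half-length $Rb$ centered on $\Gamma_0$, with $t_1\in[0.6,0.7]$. Near it $|g_*|\le1$, so it is $\lambda_0$-low if its blocks are quiet. Every $F$ within $Rb$ of $F_0$ meets this segment. Both events have probability bounded below, and each has $c/b\to\infty$ independent trials. Hence $e_n\ge cb$ with probability tending to one.

*Part (i), large tents.* It remains to treat $R^{d-1}=c'\ell\ge1$, for a small constant $c'$. Then $N\le n^{c'}$, so there are at least $n^{1/(3d)}$ independent trials. By (6.1), a vertical segment as above is $\lambda_0$-low with probability at least $n^{-Cc'}$.

Let $J$ consist of the points of $U^+$ on a subgrid of spacing $ka$, where $k=\lceil\eta B\rceil$ and $\eta$ is a small constant. Then $|J|\le CR^{d-1}$. Adding $H'k^d$ to the errors in $J$ increases $D(x',A_*)$ along the tent by $H'(1+O(\eta))\ge H'/2$. The signal contributes at most $H\lambda_0$ in absolute value. So, for a large constant $H'$, this change turns a tent with quiet blocks into a $\lambda_0$-high one.

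By (6.1) and Lemma 6.2, a tent is $\lambda_0$-high with probability at least $N^{-CR^{d-1}}=n^{-Cc'}$. For small $c'$, both kinds of trial succeed somewhere with probability tending to one. This proves (i).

*Part (ii).* By (i) we may assume $\omega=N/\ell^2$. Then $B\le\log n$ and $\ell\to\infty$. Put

$$T=\lfloor c_2\ell\rfloor,\qquad R=c_3\,\ell^2(\log n)/N,$$

where first $c_2\le c_1$ and then $c_3$ will be chosen small. We have $T\le B$ and $c_3\ell\le R\le c_3c_1^{-2}\log n$. Lemma 6.4, with $r=1$ and $\gamma=1/4$, gives the first hypothesis of Lemma 6.6 with $\lambda=C/T$.

To produce a high tent, we shift the mean of the errors in $U^+$ by $\mu=C_2/T$. Let

$$v(\varepsilon)=\frac{\operatorname{sign}\varepsilon-E\operatorname{sign}\varepsilon}{E|\varepsilon|},\qquad\frac{d\tilde P}{dP}=\prod_{i\in U^+}\big(1+\mu v(\varepsilon_i)\big).$$

Under $\tilde P$ the errors are independent with bounded $s$th moments, and those in $U^+$ have mean $\mu$. Let $E$ be the event that the noise part of $D(x',A_*)$ is at least $\mu/2$ along the tent and that $|\varepsilon_i|\le N+1$ on $U$. If $C_2$ is large, (6.1) applied to the centered errors gives $\tilde P(E)\ge2^{-CR}$. Since $|U|\le CRN$, the Cauchy–Schwarz inequality gives

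$$P(E)\ge\tilde P(E)^2(1+C\mu^2)^{-|U|}\ge\exp\{-CR-CRN\mu^2\}\ge n^{-1/8}$$

for small $c_3$.

The true signal could cancel this shift near the two points where the tent crosses $\Gamma_0$, so we remove it there. Put $\tilde g(t,z)=H1\{|t-t^0|\le2Rb/L\}$. Because $\int\kappa(v_1,v_2)\,dv_1=0$, the contribution of $\tilde g$ to $D(x',A_*)$ is $O(B^{-1})$.

On $U$, the bounded vector $\psi=\tilde g-g_*$ is supported within $Cb$ of the two crossings. The pairs $(x',A_*)$ along the tent whose windows meet this support are covered by $CT$ sets on which $x'$ varies by at most $Cb/T$. By (3.2) and Lemma 6.1, there is a vector $\psi'$ with at most $CT$ nonzero entries, each $O(N)$, such that $g_*+\psi'$ contributes $O(1/T)$ along the whole tent.

On $E$, adding $\psi'$ to the errors therefore gives $D(x',A_*)\ge\mu/2-C/T\ge2\lambda$ if $C_2$ is large. By Lemma 6.2, the tent is $\lambda$-high with probability at least $n^{-1/8}N^{-CT}$, which exceeds $n^{-1/4}$ for small $c_2$. There are at least $n^{1/3}$ independent trials, so Lemma 6.6 proves (ii). ∎
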